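\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Successive Over-Relaxation with Linear Function Approximation: A Sharp Threshold for Sample-Efficient Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Successive over-relaxation (SOR) Q-learning and its double and deep versions replace the optimal action-value function by a relaxed function $Q^*_w$ with the same greedy policies. Their theory is tabular. We show that under function approximation the relaxation parameter $w$ decides whether sample-efficient learning is possible. Assume only that $Q^*_w$ is linear in $d$ known features, and let $H=1/(1-\gamma)$ be the effective horizon. For $w=1$ this is the linear $Q^*$ problem, which is exponentially hard in general. For any fixed number of actions, we prove a sharp threshold at $w=H$. If $w\ge H$, polynomially many online samples give a near-optimal policy at every accuracy, with no simulator and no assumption on the dynamics. If $w$ is any fixed fraction of $H$ below one, exponentially many samples are necessary, even with two actions and a simulator. For unrestricted action sets and $w\ge2H$, the smallest error attainable with polynomially many samples is of order $H^2/w$.
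\end{abstract}

\section{Introduction}

Reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) that is known only through samples. Q-learning \cite{watkins} does this by estimating the optimal action-value function $Q^*$. In a large state space $Q^*$ must be represented by a function approximator, and the most basic hope is that a correct representation makes learning efficient. This hope is false. Even if $Q^*$ is exactly linear in $d$ known features, the number of samples required can be exponential in the smaller of $d$ and the horizon \cite{was,wwk,wsg}.

Other functions encode the optimal policy just as well. Reetz \cite{reetz} accelerated value iteration by successive over-relaxation (SOR), and Kamanchi \emph{et al.}\ \cite{kamanchi} turned this idea into SOR Q-learning. Its target is
\[
Q^*_w=wQ^*+(1-w)V^*,
\]
where $V^*$ is the optimal value function and $w$ is the relaxation parameter. Shreyas \cite{shreyas} combined SOR with double Q-learning \cite{hasselt}. Deep versions, in which a network is trained to represent $Q^*_w$, appear in \cite{john,shreyas}.

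The guarantees in \cite{kamanchi,shreyas} are tabular, and they allow $w>1$ only if every state-action pair has a self-loop. The experiments in \cite{shreyas} go much further. They use function approximation on problems without self-loops, with values of $w$ up to $H=1/(1-\gamma)$. This raises the question studied here: can a correct representation of $Q^*_w$ be enough for efficient learning, although a correct representation of $Q^*$ is not?

We show that it can, and that the answer changes at $w=H$. This is the point at which the SOR contraction factor $1-w+w\gamma$ of \cite{kamanchi} reaches zero. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering
\caption{Samples needed for an $\epsilon$-optimal policy when $Q^*_w$ is linear in $d$ features and there are $m$ actions. Here $B$ bounds the norm of the parameter.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Relaxation & Actions & Accuracy & Samples & Result\\
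\midrule
$1\le w<H$ & $m\ge2$ & $\epsilon\le H/2000$ & $\exp\big(\Omega((1-w/H)\min\{d^{1/4},H\})\big)$ & Theorem~\ref{thm:lower}(a)\\
$w\ge H$ & fixed & any & $\mathrm{poly}(d,H,B,1/\epsilon)$ & Theorem~\ref{thm:few}\\
\midrule
$w\ge H$ & any & $\epsilon\le H^2/(2000w)$ & $\exp\big(\Omega(\min\{m,d^{1/4},H\})\big)$ & Theorem~\ref{thm:lower}(b)\\
$w\ge 2H$ & any & $\epsilon\ge 3H^2/w$ & $\widetilde O(d^2H^3/\epsilon^2)$ & Theorem~\ref{thm:many}\\
\bottomrule
\end{tabular}
\end{table}

The threshold has a simple explanation. As a function of the unknown parameter, the maximum over actions has an affine part and a nonlinear remainder. The SOR equation multiplies this remainder, on average, by $(w-1)/(w\gamma)$ at each transition, whichever action is taken. For $w<H$ the factor is below one, so the remainder can appear and fade again. We use this to hide the parameter from the learner. For $w\ge H$ the remainder cannot fade. Being bounded, it must settle along a long trajectory, and we prove that it can only settle near zero.

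\subsection{Related Works and Brief Literature Review}
The SOR operator has the form of Baird's advantage learning operator \cite{baird,bellemare}. A related scheme is nearly minimax optimal in the tabular setting \cite{kozuno}. We know of no earlier sample complexity result under linearity of $Q^*_w$ with $w>1$.

Known positive results for linear $Q^*$ need a further assumption. Examples are deterministic dynamics and rewards \cite{wen}, closure under the Bellman operator \cite{eleanor}, linearity for all policies \cite{qpi}, an action gap together with revisiting of states \cite{li}, and linearity of $V^*$ as well \cite{du,opera}. The closest upper bound is TensorPlan \cite{tensorplan}. It handles linear $V^*$ and a fixed number of actions, but it needs a simulator that can be reset to visited states. We have neither features for $V^*$ nor a simulator. The closest lower bound is that of Weisz, Szepesv\'ari and Gy\"orgy \cite{wsg}, which treats $w=1$, a finite horizon and polynomially many actions. That paper leaves open the case of a fixed number of actions with stochastic transitions, and notes that its construction does not immediately apply under discounting.

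Several ideas are borrowed. Replacing a maximum over actions by a product is due to \cite{tensorplan}. Optimistic elimination by average Bellman errors is from \cite{jiang,du}, and weighting these errors by test functions is used, for example, in \cite{zw}. Hiding a parameter behind a signal that shrinks at each wrong guess is due to \cite{was}. Shrinking it through transition probabilities is from \cite{wwk}, and guessing a binary vector coordinate by coordinate, with polynomial features, is from \cite{wsg}.

The main contributions are the following.
\begin{itemize}
\item For every $w\ge H$, including the critical value, linearity of $Q^*_w$ alone is shown to give polynomial online sample complexity when the number of actions is fixed.
\item A two-action construction shows that the threshold $H$ cannot be lowered by any constant factor.
\item For unrestricted action sets and $w\ge2H$, the best polynomially attainable error is determined up to an absolute constant.
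\end{itemize}

Section II fixes the setting and Section III describes two algorithms. Section IV analyzes them, Section V constructs the hard examples, and Section VI lists open questions.

\section{Preliminaries}

Consider an MDP with a finite state set $S$, an action set $A$ of size $m\ge2$, transition probabilities $p^j_{ia}$, rewards $r^j_{ia}\in[0,1]$ and discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and $\mathcal MQ(i)=\max_aQ(i,a)$. For $w\ge1$, the SOR operator is
\begin{equation}
(U_wQ)(i,a)=w\sum_jp^j_{ia}\big(r^j_{ia}+\gamma\mathcal MQ(j)\big)+(1-w)\mathcal MQ(i).
\end{equation}
The fixed point of $U_1$ is $Q^*$, and $V^*=\mathcal MQ^*$. The following familiar fact needs no self-loops.

\begin{lemma}\label{lem:fp}
The only fixed point of $U_w$ is $Q^*_w=wQ^*+(1-w)V^*$. It satisfies $\mathcal MQ^*_w=V^*$ and $-(w-1)H\le Q^*_w\le H$.
\end{lemma}
\begin{proof}
Substitution shows that $Q^*_w$ is a fixed point with these properties. Conversely, let $Q=U_wQ$. Maximizing both sides over $a$ shows that $\mathcal MQ$ solves Bellman's optimality equation. Hence $\mathcal MQ=V^*$ and $Q=Q^*_w$.
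\end{proof}

Let $\phi:S\times A\to\mathbb R^d$ be features with $\|\phi(i,a)\|_2\le1$. Write $Q_\theta(i,a)=\phi(i,a)^\top\theta$ and $V_\theta=\mathcal MQ_\theta$, and let $\pi_\theta$ be a fixed greedy policy for $Q_\theta$. We make one assumption.

\smallskip
\noindent\textbf{(A1):} $Q^*_w=Q_{\theta^*}$ for some $\theta^*$ with $\|\theta^*\|_2\le B$, where $B\ge H$.

\begin{note}
This assumption does not restrict the dynamics. For any transition probabilities, features and $\theta$, the equation $U_wQ_\theta=Q_\theta$ can be solved for the rewards. These can then be moved into $[0,1]$ by scaling and adding a constant feature.
\end{note}

The learner knows $\phi$, $\gamma$, $w$ and $B$. An \emph{online} learner runs episodes $i_0,a_0,r_0,i_1,\dots$ of any length from a fixed state $i_0$. A learner with a \emph{simulator} may instead sample a transition from any state-action pair. Each transition counts as one sample. A policy $\pi$ is $\epsilon$-optimal if its value satisfies $V^\pi(i_0)\ge V^*(i_0)-\epsilon$.

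Both algorithms use the temporal difference of SOR Q-learning, divided by $w$:
\begin{equation}\label{eq:td}
\delta_t(\theta)=r_t+\gamma V_\theta(i_{t+1})-\Big(1-\frac1w\Big)V_\theta(i_t)-\frac1wQ_\theta(i_t,a_t).
\end{equation}
By \textbf{(A1)}, $\delta_t(\theta^*)$ has mean zero given everything up to the choice of $a_t$. Since $Q_\theta(i_t,a_t)\le V_\theta(i_t)$, telescoping gives
\begin{equation}\label{eq:tel}
\sum_{u<T}\gamma^u\delta_{\tau+u}(\theta)\ \ge\ \sum_{u<T}\gamma^ur_{\tau+u}+\gamma^TV_\theta(i_{\tau+T})-V_\theta(i_\tau),
\end{equation}
with equality if these $T$ actions are chosen by $\pi_\theta$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Besides Hoeffding's inequality, we use the following case of Bernstein's inequality.

\begin{lemma}[{\cite[Theorem 2.10]{blm}}]\label{lem:bern}
Let $X\ge0$ satisfy $\E X^j\le j!\,b^j$ for all integers $j\ge1$, and let $0<s\le n$. With probability at least $1-2e^{-s}$, the mean of $n$ independent copies of $X$ is within $3b\sqrt{s/n}$ of $\E X$.
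\end{lemma}

\section{Proposed Algorithms}

\subsection{Version for a Fixed Number of Actions}\label{sec:alg1}
For this algorithm and its analysis, we divide all rewards and parameters by $B$. Parameters then lie in the unit ball and rewards lie in $[0,1-\gamma]$. Consequently $|Q_\theta|\le1$, $|\delta_t(\theta)|\le2$, and $\delta_t$ is $2$-Lipschitz in $\theta$. For an accuracy $\epsilon$ in the original units and a failure probability $\zeta$, set
\begin{gather}
Z=\max\{1000,\ d+2,\ m,\ \lceil H\rceil,\ \lceil B/\epsilon\rceil\},\qquad T=Z^3,\qquad L=Z^{46m^2},\qquad \alpha=Z^{-60m^2},\label{eq:par}\\
\eta=\alpha/Z,\qquad K=\lceil d\eta^{-2}\ln(5/\eta)\rceil+1,\qquad n=\lceil\eta^{-3}\ln(e/\zeta)\rceil.\nonumber
\end{gather}
The exponents are chosen for ease of checking. They give
\begin{equation}\label{eq:small}
\gamma^T\le e^{-Z^2}\le Z^{-100m},\qquad H\alpha\le Z^{-59m},\qquad 4(L+1)T\alpha\le\tfrac12Z^{-9m}.
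\end{equation}
Let $\Theta_0$ be an $(\eta/2)$-net of the unit ball, consisting of at most $(5/\eta)^d$ points of the ball. The algorithm maintains a set $\Theta\subseteq\Theta_0$ of surviving parameters.

\emph{Functions of the parameter.} Let $\nu$ be the uniform distribution on $\Theta$, and let $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(\nu)$. For a subspace $\mathcal P$ with orthonormal basis $(e_j)$, put $\ell_{\mathcal P}=(\sum_je_j^2)^{1/2}$. Then
\begin{equation}\label{eq:lev}
|f(\theta)|\le\ell_{\mathcal P}(\theta)\|f\|\quad(f\in\mathcal P),\qquad\|\ell_{\mathcal P}\|^2=\dim\mathcal P.
\end{equation}
Let $\mathcal L$ be the subspace of affine functions of $\theta$, let $\Pi$ be the orthogonal projection onto it, and write $\ell=\ell_{\mathcal L}$. Since $\mathcal L$ contains the constants, $\ell\ge1$. Also $\|\ell\|^2\le Z$. With an orthonormal basis of $\mathcal L$, the kernel $\kappa(\theta',\theta)=\sum_je_j(\theta')e_j(\theta)$ satisfies
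\[
(\Pi f)(\theta')=\ip{\kappa(\theta',\cdot)}{f},\qquad|\kappa(\theta',\theta)|\le\ell(\theta')\ell(\theta).
\]
Along an episode, define
\begin{equation}
V_t(\theta)=V_\theta(i_t),\qquad\overline V_t=\ip{V_t}{1},\qquad N_t=V_t-\Pi V_t.
\end{equation}
The function $N_t$ is the nonlinear remainder of Section I. It satisfies $\|N_t\|\le1$ and $|N_t|\le2\ell$.

\emph{Block episodes.} A block episode consists of blocks $b=0,\dots,L$, each of $T$ steps. At time $bT$, a parameter $\vartheta_b\sim\nu$ is drawn independently of the past, and $\pi_{\vartheta_b}$ is followed throughout block $b$. Put
\[
g_0=\frac1{\ell(\vartheta_0)},\qquad g_b=\frac{\mathbf 1\{V_{bT}(\vartheta_b)>\overline V_{bT}\}}{\ell(\vartheta_b)}\quad(b\ge1).
\]
At a time $t$ in block $b$, each $\theta\in\Theta$ receives three weights:
\begin{equation}
\psi^1_t(\theta)=\frac{N_t(\theta)}{2\ell(\theta)},\qquad\psi^2_t(\theta)=\frac{g_b\,\kappa(\vartheta_b,\theta)}{\ell(\theta)},\qquad\psi^3_t(\theta)=\frac{g_b}{\ell(\theta)}.
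\end{equation}
They lie in $[-1,1]$ and are known before the transition at time $t$. As in double Q-learning, one estimate $\vartheta_b$ selects the actions while another estimate $\theta$ is evaluated.

\begin{algorithm}[ht]
\caption{Double SOR Elimination}\label{alg:few}
\begin{algorithmic}[1]
\State Start with an empty list $\mathcal C$ of candidates
\For{$v=-1,\ -1+\frac1{8Z},\ -1+\frac2{8Z},\ \dots,\ 1$}
\State $\Theta\gets\{\theta\in\Theta_0:V_\theta(i_0)\ge v\}$
\For{$K$ rounds, stopping early if $\Theta$ is empty}
\State Add to $\mathcal C$ $n$ independent draws from $\Theta$, with probabilities proportional to $1/\ell$
\State Run $n$ block episodes, and let $\widehat x^j_t(\theta)$ be the sample mean of $\psi^j_t(\theta)\delta_t(\theta)$
\State Delete from $\Theta$ every $\theta$ with $\max_{j,t}|\widehat x^j_t(\theta)|>2\eta$
\EndFor
\EndFor
\State For each $\theta\in\mathcal C$, run $n$ episodes of length $T$ under $\pi_\theta$
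\State \Return the policy with the largest mean discounted return
\end{algorithmic}
\end{algorithm}

\subsection{Version for Any Number of Actions}
Here we use the original units and assume $w\ge2H$. The number $\widetilde\gamma=w\gamma/(w-1)$ then satisfies $\gamma\le\widetilde\gamma\le1-1/(2H)$. For an episode of length $T'$, define
\begin{equation}
G(\theta)=\sum_{t<T'}\widetilde\gamma^{\,t}\,\frac{wr_t-Q_\theta(i_t,a_t)}{w-1}.
\end{equation}
This function is affine in $\theta$, and we will see that $G(\theta^*)$ estimates $V^*(i_0)$ under every policy. Let $K'$ be the least integer with $K'\ge2(d+2)$ and $2^{K'}>(20K'HB/\epsilon)^{d+2}$. Set
\[
\epsilon'=\frac{\epsilon}{4\sqrt{K'}},\qquad T'=\Big\lceil2H\ln\frac{2H}{\epsilon'}\Big\rceil,\qquad n'=\Big\lceil\Big(\frac{36H}{\epsilon'}\Big)^2\ln\frac{4K'}\zeta\Big\rceil.
\]

\begin{algorithm}[ht]
\caption{Optimistic SOR Elimination}\label{alg:many}
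\begin{algorithmic}[1]
\State $\Theta\gets\{\theta:\|\theta\|_2\le B\text{ and }V_\theta(i)\ge0\text{ for all }i\in S\}$
\For{$k=1,\dots,K'$}
\State Choose $\theta_k\in\Theta$ maximizing $V_\theta(i_0)$, and run $n'$ episodes of length $T'$ under $\pi_{\theta_k}$
\State Let $\widehat G_k$ be the sample mean of $G$, and put $F_k(\theta)=V_\theta(i_0)-\widehat G_k(\theta)$
\State \textbf{if} $F_k(\theta_k)\le\epsilon/2$ \textbf{then return} $\pi_{\theta_k}$
\State $\Theta\gets\{\theta\in\Theta:|F_k(\theta)|\le\epsilon'\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{note}
Algorithm~\ref{alg:few} reads the features of visited states only. Line 1 of Algorithm~\ref{alg:many} uses the features of all states. Neither algorithm is computationally efficient.
\end{note}

\section{Theoretical Analysis}

\subsection{Learning at and above the Threshold}
Let $w\ge H$, and use the units of Section~\ref{sec:alg1}. Fix a nonempty $\Theta$, and let $\E$ refer to one block episode. Call $\Theta$ \emph{consistent} if, for every block $b$ and every time $t$ in it,
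\begin{equation}\label{eq:cons}
\big|\E\ip{N_t}{\delta_t}\big|\le\alpha,\qquad\big|\E[g_b\,(\Pi\delta_t)(\vartheta_b)]\big|\le\alpha,\qquad\big|\E[g_b\ip{\delta_t}1]\big|\le\alpha.
\end{equation}
The next four lemmas show that the members of a consistent set, on average, do not over-estimate the value of their own greedy policies.

The first and last terms of \eqref{eq:td} are affine in $\theta$. Hence, on every trajectory,
\begin{equation}\label{eq:nl}
\delta_t-\Pi\delta_t=\gamma N_{t+1}-\Big(1-\frac1w\Big)N_t.
\end{equation}
Put $\sigma=1-H/w$ and
\begin{equation}
q_b=\sum_{t=bT}^{(b+1)T-1}\Big(\E\|N_{t+1}-N_t\|^2+\frac{2\sigma}{\gamma H}\,\E\|N_t\|^2\Big).
\end{equation}
The condition $w\ge H$ says that $\sigma\ge0$, so every term of $q_b$ is nonnegative. This is the essential use of the threshold.

\begin{lemma}\label{lem:energy}
If $\Theta$ is consistent and $1\le b\le L+1$, then
$q_0+\dots+q_{b-1}\le\E\|N_{bT}\|^2+\frac12Z^{-9m}$.
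\end{lemma}
\begin{proof}
We have $1-1/w=\gamma+\sigma/H$, and $N_t$ is orthogonal to $\mathcal L$. So \eqref{eq:nl} gives
\[
\ip{N_t}{\delta_t}=\gamma\ip{N_t}{N_{t+1}-N_t}-\frac\sigma H\|N_t\|^2.
\]
Therefore
\[
\|N_{t+1}\|^2-\|N_t\|^2=\|N_{t+1}-N_t\|^2+\frac{2\sigma}{\gamma H}\|N_t\|^2+\frac2\gamma\ip{N_t}{\delta_t}.
\]
The expectation of the last term is at least $-4\alpha$. Sum over $t<bT$ and use \eqref{eq:small}.
\end{proof}

A small $q_b$ means that $N_t(\theta)$ hardly moves in block $b$ when $\theta$ is independent of the trajectory. The parameter $\vartheta_b$ steers the trajectory, so this does not directly apply to it. The following lemma transfers one side of the bound to $\vartheta_b$.

\begin{lemma}\label{lem:transfer}
Let $\tau=bT$, $0\le u\le T$ and $D_u=N_{\tau+u}-N_\tau$. Then
\[
\E\Big[\frac{D_u(\vartheta_b)^-}{\ell(\vartheta_b)}\Big]\le6\sqrt Z\,(Tq_b)^{1/(2m)}.
\]
\end{lemma}
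\begin{proof}
For $a\in A$, define the random functions
\[
h_a(\theta)=Q_\theta(i_{\tau+u},a)-(\Pi V_{\tau+u})(\theta)-N_\tau(\theta),\qquad f=\prod_{a\in A}\frac{h_a}\ell.
\]
Then $\max_ah_a=D_u$ and $|h_a|\le|D_u|+2\le6\ell$. At each $\theta$, one factor of $f$ equals $D_u/\ell$, so $|f|\le6^{m-1}|D_u|$. Where $D_u$ is negative, $|h_a|\ge|D_u|$ for every $a$. Hence $(D_u^-/\ell)^m\le|f|$ everywhere.

Each $h_a$ belongs to $\mathcal L+\mathbb RN_\tau$. Let $\mathcal P$ be the span of all products of $m$ elements of this space, divided by $\ell^m$. Then $f\in\mathcal P$ and $\dim\mathcal P\le(d+2)^m\le Z^m$. The space $\mathcal P$ depends only on $i_\tau$, so it is independent of $\vartheta_b$. Thus $\E\,\ell_{\mathcal P}(\vartheta_b)^2\le Z^m$. By \eqref{eq:lev} and the Cauchy--Schwarz inequality,
\[
\E\Big[\Big(\frac{D_u(\vartheta_b)^-}{\ell(\vartheta_b)}\Big)^m\Big]\le\E\big[\ell_{\mathcal P}(\vartheta_b)\|f\|\big]\le Z^{m/2}\,6^{m-1}\big(\E\|D_u\|^2\big)^{1/2}.
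\]
Since $D_u$ is a sum of at most $T$ increments, $\E\|D_u\|^2\le Tq_b$. Jensen's inequality completes the proof.
\end{proof}

Let $R_b=\sum_{u<T}\gamma^ur_{bT+u}$ be the discounted return of block $b$.

\begin{lemma}\label{lem:block}
If $\Theta$ is consistent and $Tq_b\le1$, then
\[
\E\big[g_b\big(V_{bT}(\vartheta_b)-R_b\big)\big]\le\gamma^T+H\alpha+\frac Z4(Tq_b)^{1/(2m)}.
\]
\end{lemma}
\begin{proof}
Let $\tau=bT$. Summing \eqref{eq:nl} and substituting $N_{\tau+u}=N_\tau+D_u$ gives
\begin{align*}
\sum_{u<T}\gamma^u(\delta_{\tau+u}-\Pi\delta_{\tau+u})&=\gamma^TN_{\tau+T}-N_\tau+\frac1w\sum_{u<T}\gamma^uN_{\tau+u}\\
&=\gamma^TD_T+\frac1w\sum_{u<T}\gamma^uD_u-\sigma(1-\gamma^T)N_\tau.
\end{align*}
At $\theta=\vartheta_b$, equality holds in \eqref{eq:tel}. Hence, with every function evaluated at $\vartheta_b$,
\[
V_\tau-R_b\le\gamma^T-\sum_{u<T}\gamma^u\,\Pi\delta_{\tau+u}+\Big(\gamma^TD_T^-+\frac1w\sum_{u<T}\gamma^uD_u^-\Big)+\sigma|N_\tau|.
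\]
Multiply by $g_b$, which lies in $[0,1/\ell(\vartheta_b)]\subseteq[0,1]$, and take expectations. By \eqref{eq:cons}, the first sum contributes at most $H\alpha$. The coefficients in parentheses add up to at most one, so Lemma~\ref{lem:transfer} bounds that term by $6\sqrt Z(Tq_b)^{1/(2m)}$. Finally, $\vartheta_b$ is independent of $N_\tau$, and so
\[
\sigma\,\E|N_\tau(\vartheta_b)|\le\big(\sigma\,\E\|N_\tau\|^2\big)^{1/2}\le(Hq_b)^{1/2}\le(Tq_b)^{1/(2m)}.
\]
It remains to note that $6\sqrt Z+1\le Z/4$.
\end{proof}

We apply Lemma~\ref{lem:block} twice. In a suitable later block, it forces the parameters to agree on the value of the current state, so the remainder is small there. Lemma~\ref{lem:energy} carries this back to the first block.

\begin{lemma}\label{lem:first}
If $\Theta$ is consistent, then
\[
\sum_{\theta\in\Theta}\frac{\nu(\theta)}{\ell(\theta)}\big(V_\theta(i_0)-V^{\pi_\theta}(i_0)\big)\le Z^{-2}.
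\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:energy} gives $q_0+\dots+q_L\le2$. Hence some $b\ge1$ has $Tq_b\le2T/L\le Z^{-42m^2}$. Fix this $b$ and let $\tau=bT$. Average \eqref{eq:tel} over $\theta\sim\nu$, multiply by $g_b$, and use the third condition in \eqref{eq:cons}. This gives
\[
\E[g_b(R_b-\overline V_\tau)]\le\gamma^T+H\alpha.
\]
Put $Y=V_\tau(\vartheta_b)-\overline V_\tau$. Adding the bound of Lemma~\ref{lem:block} and using \eqref{eq:small},
\[
\E\Big[\frac{Y^+}{\ell(\vartheta_b)}\Big]=\E[g_bY]\le2\gamma^T+2H\alpha+\frac Z4Z^{-21m}\le Z^{-20m}.
\]
Since $\vartheta_b$ is independent of $i_\tau$, we have $\E Y=0$ and $\E Y^2=\E\|V_\tau-\overline V_\tau\|^2\ge\E\|N_\tau\|^2$. Also $|Y|\le2$ and $\E\,\ell(\vartheta_b)\le\sqrt Z$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:late}
\E\|N_\tau\|^2\le2\,\E|Y|=4\,\E Y^+\le4\big(Z^{-20m}\cdot2\sqrt Z\big)^{1/2}\le\tfrac12Z^{-9m}.
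\end{equation}
Lemma~\ref{lem:energy} now gives $q_0\le Z^{-9m}$, so $Tq_0\le Z^{-6m}$. By Lemma~\ref{lem:block} for block $0$,
\[
\E[g_0(V_{\vartheta_0}(i_0)-R_0)]\le\gamma^T+H\alpha+\tfrac14Z^{-2}\le Z^{-2}.
\]
Rewards are nonnegative, so $\E[R_0\mid\vartheta_0]\le V^{\pi_{\vartheta_0}}(i_0)$. The claim follows.
\end{proof}

\begin{theorem}\label{thm:few}
Suppose \textbf{(A1)} holds with $w\ge1/(1-\gamma)$. Let $\epsilon\in(0,1]$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, Algorithm~\ref{alg:few} returns an $\epsilon$-optimal policy. It uses at most
\[
(dmB/\epsilon)^{O(m^2)}\ln^2(e/\zeta)
\]
online samples, where the implied constant is absolute.
\end{theorem}
\begin{proof}
The number of samples is at most $(16Z+1)Kn\big((L+1)T+nT\big)$. This has the stated order because $B\ge H$. In the rescaled units, it suffices to return a $(1/Z)$-optimal policy.

Choose $\theta^\circ\in\Theta_0$ within $\eta/2$ of $\theta^*$. Consider the pass of the outer loop with the largest $v\le V_{\theta^\circ}(i_0)$. Then $v\ge V^*(i_0)-1/(4Z)$. In a round of this pass, let $x^j_t(\theta)=\E[\psi^j_t(\theta)\delta_t(\theta)]$. Apply Hoeffding's inequality conditionally on the earlier rounds. All estimates of the pass satisfy $|\widehat x^j_t(\theta)-x^j_t(\theta)|\le\eta$, except with probability at most
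\[
6K(L+1)T\,|\Theta_0|\,e^{-n\eta^2/8}\le\zeta/3.
\]
Assume that they do. The weights are known before the transition, so $\E[\psi^j_t(\theta^\circ)\delta_t(\theta^*)]=0$. The Lipschitz property gives $|x^j_t(\theta^\circ)|\le\eta$. Hence $\theta^\circ$ is never deleted.

Since $|\Theta_0|(1-\eta^2)^K<1$, some round deletes less than a fraction $\eta^2$ of its set $\Theta$. In that round, $|x^j_t|\le3\eta$ on the survivors and $|x^j_t|\le2$ elsewhere. Thus $\|x^j_t\|^2\le13\eta^2$ and
\[
2\,|\ip\ell{x^j_t}|\le2\sqrt{13Z}\,\eta\le\alpha.
\]
The three expectations in \eqref{eq:cons} are $2\ip\ell{x^1_t}$, $\ip\ell{x^2_t}$ and $\ip\ell{x^3_t}$. So this $\Theta$ is consistent.

Now take any round of the pass in which $\Theta$ is consistent. Jensen's inequality gives $\ip{1/\ell}1\ge Z^{-1/2}$, and every $\theta\in\Theta$ has $V_\theta(i_0)\ge v$. By Lemma~\ref{lem:first}, a candidate drawn in line 5 has expected suboptimality at most
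\[
Z^{-3/2}+\frac1{4Z}\le\frac1{3Z}.
\]
By Markov's inequality, it is $2/(3Z)$-optimal with probability at least $1/2$. The probability that some consistent round draws no such candidate is at most $K2^{-n}\le\zeta/3$.

Finally, by Hoeffding's inequality, the value of every candidate is estimated to within $\eta+\gamma^T\le1/(6Z)$, except with probability $\zeta/3$. The returned policy is then $(1/Z)$-optimal.
\end{proof}

\begin{remark}\label{rem:exp}
For $w\ge2H$, the exponent $O(m^2)$ improves to $O(m)$. Take $L=Z^{12m}$ and $\alpha=Z^{-60m}$ in \eqref{eq:par}, so that \eqref{eq:small} still holds. Since $\sigma\ge1/2$, a block with $q_b\le2/L$ has $\E\|N_{bT}\|^2\le Hq_b\le\frac12Z^{-9m}$. This gives \eqref{eq:late} directly, and the rest of the proof is unchanged.
\end{remark}

\subsection{Learning with Any Number of Actions}
We return to the original units. The notation $\widetilde O$ hides logarithms of $d$, $H$, $B$, $1/\epsilon$ and $1/\zeta$.

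\begin{theorem}\label{thm:many}
Suppose \textbf{(A1)} holds with $w\ge2H$. Let $\epsilon\in(0,H]$ and $\zeta\in(0,1)$. Algorithm~\ref{alg:many} uses $\widetilde O(d^2H^3/\epsilon^2)$ online samples. With probability at least $1-\zeta$, it returns a policy that is $\big(\epsilon+\frac{H^2}{w-H}\big)$-optimal.
\end{theorem}
\begin{proof}
The number of samples is at most $K'n'T'$, and $K'=\widetilde O(d)$. Rewrite \eqref{eq:td} as
\begin{equation}\label{eq:shift}
\frac w{w-1}\,\delta_t(\theta)=\frac{wr_t-Q_\theta(i_t,a_t)}{w-1}+\widetilde\gamma V_\theta(i_{t+1})-V_\theta(i_t).
\end{equation}
Under any policy, telescoping gives $\E G(\theta^*)=V^*(i_0)-\widetilde\gamma^{\,T'}\E V^*(i_{T'})$. This is within $\epsilon'/2$ of $V^*(i_0)$.

Up to an additive constant, $G(\theta^*)$ equals $X=\sum_{t<T'}X_t$, where
\[
X_t=\widetilde\gamma^{\,t}\Big(1+\frac{wr_t-Q^*_w(i_t,a_t)}{w-1}\Big).
\]
Lemma~\ref{lem:fp} gives $0\le X_t\le3H$. Given the history up to $i_{t+1}$, \eqref{eq:shift} shows that $\sum_{u>t}X_u$ has expectation at most $2H+H$. So $\sum_{u\ge t}X_u$ has conditional expectation at most $6H$. Conditioning repeatedly in
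\[
X^j\le j!\sum_{t_1\le\dots\le t_j}X_{t_1}\cdots X_{t_j}
\]
gives $\E X^j\le j!(6H)^j$. Let $\widehat R_k$ be the mean $\gamma$-discounted return in round $k$. By Lemma~\ref{lem:bern} and Hoeffding's inequality, with probability at least $1-\zeta$, every round satisfies
\[
|F_k(\theta^*)|\le\epsilon',\qquad\widehat R_k\le V^{\pi_{\theta_k}}(i_0)+\epsilon/2.
\]
Assume this event. Then $\theta^*$ is never deleted.

Suppose the algorithm returns in round $k$. In that round $Q_{\theta_k}(i_t,a_t)=V_{\theta_k}(i_t)\ge0$. Therefore
\[
V^*(i_0)-\frac\epsilon2\le V_{\theta_k}(i_0)-\frac\epsilon2\le\widehat G_k(\theta_k)\le\widehat R_k+\sum_{t\ge0}\Big(\frac w{w-1}\widetilde\gamma^{\,t}-\gamma^t\Big)=\widehat R_k+\frac{H^2}{w-H},
\]
which gives the stated accuracy.

Suppose instead that it never returns. Consider the $K'\times K'$ matrix with entries $F_k(\theta_j)/F_k(\theta_k)$. Its rank is at most $D=d+2$, because $F_k(\theta)$ is linear in $(1,\theta,V_\theta(i_0))$. Since $|F_k|\le5HB$ on the ball of radius $B$, its entries are bounded by $10HB/\epsilon$. Those above the diagonal are bounded by $1/(2\sqrt{K'})$.

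Write the matrix as $\Delta+E$, where $\Delta$ is lower triangular with unit diagonal and $E$ is strictly upper triangular. The squared singular values of $E$ sum to at most $K'/8\le(K'-D)/4$. By the inequality of arithmetic and geometric means, the product of the largest $K'-D$ singular values of $E$ is at most $2^{D-K'}$. By the rank bound, the $(D+j)$th singular value of $\Delta$ is at most the $j$th singular value of $E$. Hence
\[
1=\det\Delta\le(10K'HB/\epsilon)^D\,2^{D-K'},
\]
which contradicts the choice of $K'$.
\end{proof}

The order $d^2H^3/\epsilon^2$ is also that of the known lower bound for linear MDPs with a simulator \cite{capi}.

\section{Worst-Case Examples}
One construction shows both that the threshold in Theorem~\ref{thm:few} is correct and that the additive error in Theorem~\ref{thm:many} is unavoidable.

\begin{theorem}\label{thm:lower}
Let $w\ge1$, $m\ge2$, $B=wH\sqrt d$, $c=1/15000$ and $\epsilon\le\frac H{2000}\min\{1,H/w\}$. Suppose a learner with a simulator uses at most $\mathcal N$ samples, and returns an $\epsilon$-optimal policy with probability at least $1/2$ on every $m$-action instance of \textbf{(A1)}.
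\begin{itemize}
\item[(a)] If $w<H$, then $\mathcal N\ge\frac14\exp\big(c\,(1-w/H)\min\{d^{1/4},H\}\big)-100$.
\item[(b)] If $w\ge H$, then $\mathcal N\ge\frac14\exp\big(c\min\{m,d^{1/4},H\}\big)-100$.
\end{itemize}
\end{theorem}

In the construction, the agent repeatedly writes a guess for a hidden word $z$. The value of a finished guess is the cube of a score. For an uninformed guess the score lies in a narrow band, on which the cube is convex and nearly flat. There it can be assembled from maxima of affine functions with small slopes. Each such function is then realized by restarting the game with a suitable probability. Nothing about $z$ is revealed while the guesses stay in the band.

\begin{proof}
\emph{Step 1: Parameters.} In this proof, $n$ is the largest even integer not exceeding the minimum in (a) or (b), respectively. Choose a self-loop probability $p=(w-1)/(w\gamma)$ in case (a), and $p=\gamma$ in case (b). The first choice is the relation $w=1/(1-\gamma p)$ of \cite{reetz}, and it gives $p<1$ precisely because $w<H$. Put
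\[
\chi=w(1-\gamma p),\qquad\gamma_0=\frac{\gamma(1-p)}{1-\gamma p},\qquad k=\Big\lfloor\frac{n\sqrt{\gamma_0}}{34}\Big\rfloor,\qquad\lambda=\frac H{10}\min\Big\{1,\frac Hw\Big\}.
\]
In case (a), $\chi=1$ and $\gamma_0=1-w/H$. In case (b), $1\le\chi\le2w/H$ and $\gamma_0\ge1/3$. In both cases $\chi\lambda\le H/5$, and $\gamma^n\ge1/4$ because $n\le H$. We may assume $k\ge1$, since otherwise the claimed bound is negative.

Fix $z\in\{\pm1\}^n$. For $x,v\in\{\pm1\}^n$ and a word $u\in\{\pm1\}^l$ with $0\le l\le n$, define
\begin{gather*}
y(u)=\frac n2+k-\#\{j\le l:u_j\ne z_j\},\qquad h_x(v)=1+\frac{x^\top v}{2n}\in\Big[\frac12,\frac32\Big],\\
W(x,u)=\lambda\gamma^{n-l}\Big(\frac{y(u)}n\Big)^3h_x(u_1,\dots,u_l,z_{l+1},\dots,z_n).
\end{gather*}
Both $y$ and $W$ depend on $z$, and $|y|\le n$, $|W|\le\frac32\lambda$. We claim that, for $l<n$,
\begin{equation}\label{eq:write}
\max_{a=\pm1}\gamma W(x,ua)=W(x,u).
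\end{equation}
The letter $a=z_{l+1}$ gives equality. The other letter changes $y$ to $y-1$, and changes the factor $h$ to some $h'=h\pm1/n$. Both $h/h'$ and $h'/h$ are at most $1+2/n$. We need $(y-1)^3h'\le y^3h$. For $y\in\{0,1\}$, this follows from the signs. For $y\ge2$, it follows from $y^3/(y-1)^3\ge1+3/n$. For $y\le-1$, it follows from $|y-1|^3/|y|^3\ge1+3/n$. This proves \eqref{eq:write}.

For a full word $v$, we have $v^\top z=2(y(v)-k)$. Hence
\begin{equation}\label{eq:restart}
W(v,\emptyset)=\lambda\mu\Big(1+\frac{y(v)-k}n\Big),\qquad\mu=\gamma^n\Big(\frac12+\frac kn\Big)^3\in\Big[\frac1{32},1\Big].
\end{equation}

\emph{Step 2: A reference MDP that does not depend on $z$.} There are two absorbing states, with rewards $+1$ and $-1$ per step. All other rewards are zero. We move the rewards into $[0,1]$ in Step 4. Surplus actions at any state duplicate a listed action.

The \emph{writing states} are the pairs $(x,u)$ with $|u|<n$, and $i_0=(\mathbf 1,\emptyset)$. The action $a=\pm1$ leads from $(x,u)$ to $(x,ua)$, unless $v=ua$ has length $n$. In that case it leads to a \emph{hinge state} labeled by $(x,v)$. Each action $a$ of a hinge state carries an affine function $f_a$ of one variable. With $\Lambda=\lambda h_x(v)/n^3$, these are as follows.
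\begin{itemize}
\item[(a)] Put $c_0=1$, $c_j=6j$ for $1\le j<2k$, and $C=\sum_jc_j\le12k^2$. The hinge state $[x,v,j]$ is entered with probability $c_j/C$. Its two actions carry the functions $\Lambda C(y-j)$ and $0$.
\item[(b)] There is a single hinge state $[x,v]$. Its actions $j=0,\dots,2k-1$ carry the functions $\Lambda\big(j^3+(3j^2+3j+1)(y-j)\big)$. Note that $2k\le m$.
\end{itemize}
For integers $0\le y\le2k$, second differences show that $\sum_jc_j(y-j)^+=y^3$. By convexity, $y^3$ is also the maximum of the chords used in (b). So, in both cases, averaging over the hinge state entered gives
\begin{equation}\label{eq:band}
\E\max_af_a(y(v))=\Lambda y(v)^3=W(x,v)\qquad\text{if }0\le y(v)\le2k.
\end{equation}

Each of these functions has the form $f_a(y)=f_a(k)+s(y-k)$, with $0\le s\le18\lambda k^2/n^3$ and $|f_a(k)|\le sn$. Define
\[
\rho=\frac{sn}{\gamma_0\lambda\mu}\le\frac{576k^2}{\gamma_0n^2}\le\frac12,\qquad\xi=\frac{f_a(k)}{\gamma_0}-\rho\lambda\mu.
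\]
Then $|\xi|\le2\rho\lambda\mu\le\lambda$ and $|f_a(y(v))|\le2sn\le\lambda$. The action $a$ stays at the hinge state with probability $p$. Given that it leaves, it moves to $(v,\emptyset)$ with probability $\rho$, and to the absorbing state with reward $\pm1$ with probability $(1-\rho\pm\xi/H)/2$. Assign the value $W(v,\emptyset)$ to $(v,\emptyset)$ and the values $\pm H$ to the absorbing states. By \eqref{eq:restart}, the mean value after leaving is
\begin{equation}\label{eq:exit}
\rho W(v,\emptyset)+\xi=f_a(y(v))/\gamma_0\qquad\text{for every }z.
\end{equation}

\emph{Step 3: The MDP for the hidden word $z$.} Let $Q_z=\pm H$ at the absorbing states. At a writing state, and at a hinge state $i$ labeled by $(x,v)$, let
\begin{align*}
Q_z((x,u),a)&=w\gamma W(x,ua)+(1-w)W(x,u),\\
Q_z(i,a)&=\chi f_a(y(v))+(1-\chi)W(x,v).
\end{align*}
Put $V_z=\mathcal MQ_z$. By \eqref{eq:write}, $V_z=W$ at every writing state.

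Call a state-action pair \emph{exceptional} for $z$ if it completes a word $v$, or belongs to a hinge state labeled by $(x,v)$, with $y(v)\notin[0,2k]$. We check that $U_wQ_z=Q_z$ holds in the reference MDP at all other pairs. This is immediate at absorbing states and at writing pairs that do not complete a word. At a hinge state $i$, \eqref{eq:exit} gives
\[
(U_wQ_z)(i,a)=w\gamma\Big(pV_z(i)+(1-p)\frac{f_a(y(v))}{\gamma_0}\Big)+(1-w)V_z(i)=\chi f_a(y(v))+(1-\chi)V_z(i).
\]
In case (a), $\chi=1$. In case (b), \eqref{eq:band} gives $V_z(i)=W(x,v)$. Either way, the right side equals $Q_z(i,a)$, and $V_z(i)=\max_af_a(y(v))$. By \eqref{eq:band}, the equation then also holds at the pair that completes $v$.

Obtain the MDP $\mathsf M_z$ by changing only the exceptional pairs. For such a pair, put
\[
q(i,a)=\frac1wQ_z(i,a)+\Big(1-\frac1w\Big)V_z(i).
\]
At a writing state, $q=\gamma W(x,v)$. At a hinge state, $|q|\le\max_a|Q_z(i,a)|\le\frac52\chi\lambda\le H/2$. In both cases $|q|\le\gamma H$. Let the pair lead to the absorbing state with reward $\pm1$ with probability $\frac12(1\pm q/(\gamma H))$. Then $U_wQ_z=Q_z$ everywhere in $\mathsf M_z$. By Lemma~\ref{lem:fp}, $Q_z$ is the function $Q^*_w$ of $\mathsf M_z$.

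\emph{Step 4: Features.} Replace each reward $r$ by $(r+1)/2$. This replaces $Q^*_w$ by $(Q_z+H)/2$ and halves all differences of values. For each pair $(i,a)$, the new function is a multilinear polynomial in $z$ of degree at most four. By Lemma~\ref{lem:fp}, it is bounded by $wH$ for every $z$. There are at most $n^4\le d$ monomials of degree at most four.

Let $\phi(i,a)$ be the coefficient vector divided by $wH$, and let $\theta^*$ be $wH$ times the vector of monomials of $z$, both padded with zeros. Parseval's identity gives $\|\phi(i,a)\|_2\le1$, and clearly $\|\theta^*\|_2\le B$. Thus every $\mathsf M_z$ satisfies \textbf{(A1)} with the same features.

\emph{Step 5: The learner.} The first $n$ actions of any policy write a word $v$ whose distribution does not depend on $z$. The optimal action-value of the pair that completes $v$ is $\gamma W(\mathbf 1,v)$, before the change of rewards. So the policy has value at most $\gamma^n\E W(\mathbf 1,v)$, while $V^*(i_0)=W(\mathbf 1,\emptyset)\ge\lambda\gamma^n/16$. If $\Pr(y(v)>2k)\le1/100$, its suboptimality is at least
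\[
\lambda\gamma^n\Big(\frac1{16}-\frac32\Big(\frac1{17^3}+\frac1{100}\Big)\Big)>\frac\lambda{100}.
\]
After the change of rewards, it still exceeds $\lambda/200\ge\epsilon$.

Draw $z$ uniformly. By Hoeffding's inequality, a fixed word has $y(v)\notin[0,2k]$ with probability at most $\beta=2e^{-2k^2/n}$. Run the learner on the reference MDP, independently of $z$. Except with probability $\mathcal N\beta$, it samples no exceptional pair. The run on $\mathsf M_z$ can be coupled to be identical on that event. By Markov's inequality, the policy returned on the reference MDP has $\Pr(y(v)>2k)>1/100$ for at most a fraction $100\beta$ of the words $z$. Averaging the success probability over $z$ therefore gives
\[
\tfrac12\le(\mathcal N+100)\beta.
\]
Finally, $k\ge n\sqrt{\gamma_0}/68$, so $2k^2/n\ge\gamma_0n/2312$. Since $n$ is at least half of the minimum in the statement, both bounds follow.
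\end{proof}

\begin{corollary}
Fix $m\ge2$ and a constant $\varrho\ge0$, and let $w=\max\{1,\varrho/(1-\gamma)\}$. Under \textbf{(A1)}, an $\epsilon$-optimal policy can be learned with probability $1/2$ from $\mathrm{poly}(d,H,B,1/\epsilon)$ samples if and only if $\varrho\ge1$. This holds both online and with a simulator.
\end{corollary}
\begin{proof}
For $\varrho\ge1$, apply Theorem~\ref{thm:few}. For $\varrho<1$, apply Theorem~\ref{thm:lower}(a) with $H=d^{1/4}$ and $\epsilon=1$, and let $d\to\infty$. A simulator can reproduce online episodes, so both conclusions hold in both models.
\end{proof}

\section{Conclusion}
Over-relaxation was introduced to speed up a tabular iteration on MDPs with self-loops. Under linear function approximation, and without any self-loops, it changes the sample complexity from exponential to polynomial. For a fixed number of actions, the change occurs at $w=1/(1-\gamma)$. For unrestricted action sets, further relaxation lowers the attainable error in proportion to $1/w$.

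These results concern the information contained in a representation. Assumption \textbf{(A1)} is a different assumption for each $w$, so they do not turn a linear $Q^*$ problem into an easy one. Nor do they show that the gradient methods of \cite{john,shreyas} converge, and the polynomial in Theorem~\ref{thm:few} has a very large degree. It remains open whether the exponent $O(m)$ of Remark~\ref{rem:exp} is attainable at the critical value $w=H$, and when the statistical benefit of over-relaxation can be obtained in polynomial time.

\end{document}
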